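\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Alg}{\textsf{Sym-UCB}}
\newcommand{\AlgP}{\textsf{Sym-UCB}$^{+}$}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmax}{\Delta_{\max}}

\title{Exact regret constants for stochastic bandits\\ with unknown symmetric noise}
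\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $K$-armed bandits with symmetric heavy-tailed noise, Dorn, Katrutsa, Latypov and Pudovikov gave the regret bounds $O(\sum_i \log^3 T/\Delta_i)$ and $O(\sqrt{KT\log^3T})$. We replace both by exact asymptotics, assuming only that the noise of each arm has a symmetric density. One policy, which knows nothing but $K$ and $T$, has two guarantees. On every instance its regret is $(1+o(1))\sum_i\Delta_i\log T/J_i$, where $J_i$ is a Jensen--Shannon divergence between arm $i$ and its mirror image; no consistent policy does better. For every noise, its worst-case regret over bounded gaps equals, up to $o(\sqrt T)$, that of the best policy that is told the noise densities. This common value is the minimax regret of a Gaussian bandit whose variances are the inverse Fisher informations. We also give a deterministic UCB-type algorithm, running in time $O(T+K\,\mathrm{polylog}\,T)$, that attains the first constant and satisfies finite-time bounds of the optimal order.
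\end{abstract}

\section{Introduction}

We study the stochastic multi-armed bandit (MAB) problem with $K\ge2$ arms and a known horizon $T\ge\max(K,3)$. In round $t$ the agent plays an arm $A_t$ and observes its center $\mu_{A_t}$ plus independent noise. Write $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\Dmax=\max_i\Delta_i$, and let $n_i(T)$ count the plays of arm $i$. The regret is
\[
R_T=\sum_{i=1}^K\Delta_i\,\EE[n_i(T)].
\]
If the rewards are only known to have a bounded moment of order $1+\alpha<2$, the worst-case regret grows like $T^{1/(1+\alpha)}$ \cite{BCL}. Dorn, Katrutsa, Latypov and Pudovikov \cite{Dorn} showed how symmetry removes this obstacle. They consider noise with an even density and $\EE|\xi|^\alpha\le\sigma^\alpha$ for some $\alpha>0$. Their main theorem states that the algorithm \textsf{Clipped-SGD-UCB} satisfies
\begin{equation}\label{eq:old}
R_T=O\Big(\sum_{i:\Delta_i>0}\Big[\Delta_i+\frac{\log^3T}{\Delta_i}\Big]\Big),\qquad
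R_T=O\Big(\sqrt{KT\log^3T}+\sum_i\Delta_i\Big).
\end{equation}
The algorithm is tuned with a bound on the noise level and a bound on the centers.

Its index follows the usual upper confidence bound (UCB) template: estimate the center, add a deterministic radius, and play the arm with the largest sum. Such a radius cannot reflect the unknown shape of the noise, and this shape determines the optimal regret. We instead use the largest point about which the rewards still look symmetric.

\subsection{Related works}

\paragraph{Symmetric noise.} Zhong et al.\ \cite{Zhong} obtained $\tilde O(\sqrt T)$ regret without a first moment by averaging medians. Kornilov et al.\ \cite{Kornilov} proved an $\tilde O(\sqrt{KT})$ bound for densities under a known polynomial envelope. Parameter-free algorithms were given by Khorasani and Weyer \cite{MARS} for light tails, and by Tam\'as, Szentp\'eteri and Cs\'aji \cite{Tamas} for a finite moment of order above one. The latter has gap-dependent regret of order $\log^2T$. None of these works identifies an optimal leading constant. Without symmetry, not knowing the tail parameters has a provable cost \cite{GM}.

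\paragraph{The constant in front of $\log T$.} The general lower bound is due to Lai and Robbins \cite{LR} and Burnetas and Katehakis \cite{BK}. It was attained under a known moment bound in \cite{AJK}. General constructions appear in \cite{PA} and, through log-optimal e-values, in \cite{Eval}. We have not determined whether their hypotheses cover all symmetric densities; if so, they give a second route to the fixed-instance limit \eqref{eq:loglimit}. Our index also inverts an e-value, and we claim no novelty for that principle. That symmetrization is the reverse information projection onto the laws symmetric about a given point is known; see \cite{LRR}.

\paragraph{The constant in front of $\sqrt T$.} Kolnogorov \cite{Koln} studied the limiting minimax risk of the Gaussian two-armed bandit through batching. Gaussian limits for gaps of order $T^{-1/2}$ were developed by Kuang and Wager \cite{KW}, Adusumilli \cite{Adu}, and Hirano and Porter \cite{HP}. Our worst-case lower bound is of this type. In estimation, Stein \cite{Stein} and Stone \cite{Stone} found that the center of a symmetric density can asymptotically be estimated as well as if the density were known. Theorem~\ref{thm:main} establishes the corresponding statement for minimax regret.

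\paragraph{Borrowed devices.} Medians of pair averages go back to Hodges and Lehmann \cite{HL}. Our confidence levels are modeled on those of Audibert and Bubeck \cite{AB} and Lattimore \cite{Lat}. The penalty for choosing a partition is a standard device of universal coding.

\subsection{Contributions}

Our only assumption is the following.

\begin{assumption}\label{as:sym}
The rewards of arm $i$ are independent copies of $\mu_i+\xi_i$, where $\xi_i$ has an even density $\rho_i$.
\end{assumption}

The densities are unknown and may differ between arms. We write $s$ for any number with $\PP(|\xi_i|\le s)\ge1/2$ for all $i$. Under the moment condition of \cite{Dorn} one may take $s=2^{1/\alpha}\sigma$. Our algorithms do not know $s$.

Section~\ref{sec:const} defines a constant $\cL$, through Jensen--Shannon divergences, and a constant $\kappa$, through Fisher informations. Our main result, Theorem~\ref{thm:main}, is that a single policy \AlgP{} satisfies
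\[
R_T=(\cL+o(1))\log T\qquad\text{and}\qquad \sup_{\mu:\,\Dmax\le D}R_T=(\kappa+o(1))\sqrt T
\]
for all noise densities and all $D>0$. Both constants are optimal (Theorem~\ref{thm:lower}), the second even among policies that know the densities. The same policy is asymptotically minimax, constant included, over each moment class of \cite{Dorn}.

\AlgP{} is built on an explicit and fast algorithm, \Alg. Theorem~\ref{thm:ucb} shows that \Alg{} attains $\cL$, and that at every horizon it removes the factors $\log^2T$ and $\log^{3/2}T$ from the leading terms of \eqref{eq:old}.

\section{UCB via tests of symmetry}

Logarithms are natural. The letter $C$ denotes a constant that may change from line to line and is universal unless we say otherwise. Limits are taken as $T\to\infty$ with $K$ fixed. Policies may be randomized and may depend on $T$.

\subsection{The two constants}\label{sec:const}

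\begin{definition}
For an even density $\rho$ and $\Delta>0$, let
\[
\JS_\rho(d)=\int\rho(x)\log\frac{2\rho(x)}{\rho(x)+\rho(x-2d)}\,dx,\qquad
J(\rho,\Delta)=\inf_{d\ge\Delta}\JS_\rho(d).
\]
For a bandit instance, let $\cL=\sum_{i:\Delta_i>0}\Delta_i/J(\rho_i,\Delta_i)$.
\end{definition}

Thus $\JS_\rho(d)$ is the Jensen--Shannon divergence between $\rho$ and its reflection in the point $d$.

The Fisher information $I(P)\in(0,\infty]$ of a probability law $P$ is defined by
\begin{equation}\label{eq:fisher}
\frac1{I(P)}=\inf\Big\{\int\psi^2\,dP:\ \psi\in C^1_c(\R),\ \int\psi'\,dP=1\Big\}.
\end{equation}
By Huber's theorem \cite[Section 4.4]{Huber}, $I(P)$ is finite exactly when $P$ has an absolutely continuous density $\rho$ with $\int(\rho'/\rho)^2\rho<\infty$, and then it equals this integral.

\begin{definition}
Let $v\in[0,\infty)^K$, $M>0$, and let $N\ge K$ be an integer. The Gaussian game has $N$ rounds and an unknown parameter $\theta\in[-M,M]^K$. Choosing arm $i$ reveals an independent draw from $\cN(\theta_i,Nv_i)$. The loss is $\frac1N\sum_{t\le N}(\max_i\theta_i-\theta_{A_t})$. Let $\cV_{N,M}(v)$ be the minimax expected loss, and put
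\[
\kappa(v)=\sup_{N,M}\Big(\cV_{N,M}(v)-\frac{2KM}{N}\Big),\qquad \kappa_K=\kappa(1,\dots,1).
\]
\end{definition}

Theorems~\ref{thm:lower} and~\ref{thm:main}, applied to Gaussian noise, show that $\kappa(v)$ is the limit of $T^{-1/2}$ times the minimax regret of the Gaussian bandit with variances $v_i>0$ and bounded gaps.

\subsection{Confidence bounds from symmetry}

In this subsection $\bX=(X_1,X_2,\dots)$ is a finite sample from one arm with center $\mu$ and noise density $\rho$, and $\ell\ge0$. We set $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

\begin{definition}
For a sample of size $2n$, let
\[
Q(\bX,\ell)=\inf\Big\{y:\ \#\big\{l\le n:\tfrac12(X_{2l-1}+X_{2l})\le y\big\}\ge \tfrac n2+\sqrt{n\ell/2}\Big\}.
\]
\end{definition}

The noise may have no mass near zero, but the average of two copies always does. This gives the following bounds.

\begin{lemma}\label{lem:Q}
Let $q(x)=\frac1{256}\min(1,x^2/s^2)$. For all $x\ge0$,
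\[
\PP\big(Q(\bX,\ell)\le\mu-x\big)\le e^{-\ell-nq(x)},\qquad
\PP\big(Q(\bX,\ell)>\mu+x\big)\le e^{\ell-nq(x)}.
\]
\end{lemma}

The exact constant requires a second bound, which uses the whole shape of the sample. For $a,b\ge0$ put $\phi(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}$, where a term with coefficient zero is zero.

\begin{definition}
For a sample of size $n$, a point $y$ and a set $S\subset(0,\infty)$, let $n_S^\pm(y)=\#\{l:\pm(X_l-y)\in S\}$. Define
\[
G(y)=\max_\Pi\sum_{S\in\Pi}\Big[\phi\big(n_S^+(y),n_S^-(y)\big)-3\log(n+1)\Big],\qquad
V(\bX,\ell)=\sup\{y:G(y)<\ell\},
\]
where $\Pi$ ranges over the partitions of $(0,\infty)$ into finitely many intervals.
\end{definition}

\begin{lemma}\label{lem:V}
\textup{(a)} $\PP(V(\bX,\ell)<\mu)\le e^{-\ell}$.

\textup{(b)} $\JS_\rho$ is continuous, and $0<J(\rho,\Delta)\le\log2$ for every $\Delta>0$.

\textup{(c)} If $0<J'<J(\rho,\Delta)$, there are $\eta,\zeta,n_0>0$, depending only on $\rho,\Delta,J'$, such that
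\[
\PP\big(V(\bX,\ell)>\mu+\Delta-\eta\big)\le2e^{-2n\zeta^2}\qquad\text{for all }n\ge\max(n_0,\ell/J').
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{\Alg{} algorithm}

Set
\[
h=\big\lceil256\log T+\log^2(T/K)\big\rceil,\qquad \ell_0=\log(Th),\qquad m_j=2^jh\quad(j\ge0).
\]
An arm is first played in pairs, and after $h$ pairs it is played in doubling batches. The algorithm stops at round $T$, in the middle of a step if necessary.

\begin{algorithm}[h]
\caption{\Alg}
\begin{algorithmic}[1]
\REQUIRE Number of arms $K$, horizon $T$.
\STATE Set $U_i=+\infty$ for every arm.
\WHILE{rounds remain}
\STATE Select an arm $i$ with the largest index $U_i$, breaking ties by label.
\IF{arm $i$ has been played fewer than $2h$ times}
\STATE (Early step.) Play it twice. Let $\bX$ be all its rewards so far.
\STATE Set $U_i=\min\{Q(\bX,\ell_0),V(\bX,\ell_0)\}$.
\ELSE
\STATE Let $j\ge0$ be the number of batches that arm $i$ has had.
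\STATE (Batch $j$.) Play it $2m_j$ times. Let $\bX$ be the rewards of this batch only.
\STATE Let the rank $c$ be the number of arms, including $i$, that have completed batch $j$.
\STATE Set $U_i=Q\big(\bX,\log\frac{T}{c\,m_j}\big)$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{remark}
The bound $Q$ is an order statistic, so it is found in linear time. The function $G$ is constant between consecutive points $(X_a+X_b)/2$, $a\le b$, and each value is found by dynamic programming over the sorted distances $|X_l-y|$. Since $V$ is only applied to $O(\log^2T)$ rewards, a whole run takes $O(T+K\,\mathrm{polylog}\,T)$ arithmetic operations.
\end{remark}

\subsection{Convergence of \Alg}

\begin{theorem}[Convergence of \Alg]\label{thm:ucb}
Under Assumption~\ref{as:sym}, \Alg{} satisfies, at every horizon,
\begin{align}
R_T&\le C\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{s^2}{\Delta_i}\Big)\log T,\label{eq:gap}\\
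R_T&\le Cs\sqrt{KT}+C\sum_i\Delta_i\log T.\label{eq:free}
\end{align}
On every fixed instance,
\begin{equation}\label{eq:loglimit}
\lim_{T\to\infty}\frac{R_T}{\log T}=\cL.
\end{equation}
\end{theorem}

Appendix~\ref{app:ucb} contains the proof.

\subsection{Lower bounds}

Call a policy \emph{consistent} if $R_T=o(T^a)$ for every $a>0$ on every instance satisfying Assumption~\ref{as:sym}.

\begin{theorem}[Lower bounds]\label{thm:lower}
\textup{(a)} A consistent policy has $\liminf R_T/\log T\ge\cL$ on every instance.

\textup{(b)} Fix even densities $\rho_1,\dots,\rho_K$ and $D>0$, and let $v_i=1/I(\rho_i)$. Every policy, even one that knows the densities and $D$, satisfies
\[
\liminf_{T\to\infty}\ \sup_{\mu:\,\Dmax\le D}\frac{R_T}{\sqrt T}\ge\kappa(v).
\]
\end{theorem}

Appendix~\ref{app:lower} proves this by the classical methods cited above. Part (a) also holds within the instances that have a finite moment of a given order $\alpha>0$, because the alternatives in the proof keep this property. Since $J\le\log2$, part (a) shows that the term $\Delta_i\log T$ in \eqref{eq:gap} is necessary.

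\subsection{\AlgP{} and its convergence}

Let $r=(\log T)^{-1/4}$. We use the L\'evy distance
\[
d_L(F,F')=\inf\{\delta>0:F(x-\delta)-\delta\le F'(x)\le F(x+\delta)+\delta\text{ for all }x\}
\]
between distribution functions, which metrizes weak convergence. The policy \AlgP{} has two stages.

\begin{enumerate}
\item Run the early steps of \Alg. When arm $i$ reaches $2h$ rewards $\bX$, call it a \emph{finalist}, put $\hat\mu_i=Q(\bX,0)$, and set its index to $\hat\mu_i-r$. End the stage as soon as the selected arm is already a finalist.
\item Let $\cA$ be the set of finalists. For $i\in\cA$, let $\hat\rho_i$ be the empirical law of the $2h$ residuals $X_l-\hat\mu_i$, each rounded down to a multiple of $r$. Let $\cC$ be the set of instances on the arms $\cA$ with gaps at most $\log T$ and even noise densities $\rho_i'$ such that $d_L(\rho_i',\hat\rho_i)\le2r$. Until time runs out, follow a policy on $\cA$ whose worst-case $T$-round regret over $\cC$ is within $1$ of the infimum. If $\cC$ is empty, follow any policy on $\cA$.
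\end{enumerate}

For each $T$, only countably many sets $\cC$ can occur. We fix a second-stage policy for each in advance, so \AlgP{} is measurable and depends only on $K$ and $T$.

On a fixed instance, with high probability all finalists are optimal, and the second stage costs nothing. In the worst case, the first stage costs only $O(\log^2T)$ and learns enough about the noise.

\begin{theorem}[Convergence of \AlgP]\label{thm:main}
Under Assumption~\ref{as:sym}, \AlgP{} has the following properties.

\textup{(a)} On every instance, $\lim R_T/\log T=\cL$.

\textup{(b)} For all even densities $\rho_1,\dots,\rho_K$ and all $D>0$,
\[
\lim_{T\to\infty}\ \sup_{\mu:\,\Dmax\le D}\frac{R_T}{\sqrt T}=\kappa\Big(\frac1{I(\rho_1)},\dots,\frac1{I(\rho_K)}\Big).
\]
If all arms have the same density $\rho$, the limit is $\kappa_K/\sqrt{I(\rho)}$.

\textup{(c)} Let $\alpha,\sigma,D>0$, and let $I_\alpha$ be the infimum of $I(\rho)$ over even densities with $\int|x|^\alpha\rho\le1$. Over the instances with $\Dmax\le D$ and $\EE|\xi_i|^\alpha\le\sigma^\alpha$ for all $i$, the minimax regret and the worst-case regret of \AlgP{} are both
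\[
(\kappa_K+o(1))\,\sigma\sqrt{T/I_\alpha}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:main}. The constant satisfies $\frac1{27}\sqrt{K-1}\le\kappa_K\le C\sqrt K$. The left inequality is the Gaussian minimax lower bound \cite[Theorem 15.2]{LS}. The right one follows from \eqref{eq:free} and Theorem~\ref{thm:lower}(b).

\section{Examples}

We evaluate the constants for two noise laws, each shared by all arms.

\subsection{Super-heavy tail MAB}

For standard Cauchy noise,
\[
\frac{2\rho(x)}{\rho(x)+\rho(x-2d)}=\frac{(x-2d)^2+1}{(x-d)^2+1+d^2}.
\]
The Poisson integral $\EE\log((\xi-a)^2+b^2)=\log(a^2+(1+b)^2)$, valid for $b>0$, evaluates $\JS_\rho(d)$. The result increases with $d$, so
\[
J(\rho,\Delta)=\log\frac{2\sqrt{1+\Delta^2}}{1+\sqrt{1+\Delta^2}}.
\]
This is asymptotic to $\Delta^2/4$ for small gaps. Since $I(\rho)=1/2$, the worst-case regret is $(\kappa_K+o(1))\sqrt{2T}$. Unknown Cauchy noise is thus asymptotically exactly as hard, in the worst case, as known Gaussian noise of variance $2$.

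\subsection{Uniform MAB}

For noise uniform on $[-1,1]$ we have $J(\rho,\Delta)=\min(\Delta,1)\log2$ and $I(\rho)=\infty$. Each arm with $0<\Delta_i\le1$ costs $(1+o(1))\log_2T$, with no factor $1/\Delta_i$. The worst-case regret of \AlgP{} is $o(\sqrt T)$.

\section{Conclusion and future work}

With symmetric noise, both optimal leading constants of the regret are attained by one policy that knows nothing else about the noise. The result has three limitations. The second stage of \AlgP{} solves a minimax problem, and we give no efficient implementation of it. The finite-time bounds are proved for \Alg{} only. The limits are taken for fixed $K$ and come without a rate. It would be interesting to attain $\kappa$ with an explicit index, and to find the second-order terms for smooth densities.

\appendix

\section{Proofs of Lemmas~\ref{lem:Q} and~\ref{lem:V}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
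Let $\xi,\xi'$ be independent with density $\rho$. By symmetry, $W=(\xi+\xi')/2$ has the law of $(\xi-\xi')/2$. For $x>0$, split $[-s,s]$ into $k=\lceil s/x\rceil\le2\max(1,s/x)$ intervals of length at most $2x$. By Cauchy--Schwarz, $\xi$ and $\xi'$ fall in the same interval with probability at least $1/(4k)$. Hence $\PP(|W|\le x)\ge2p$, where $p=\sqrt{q(x)}$. As $W$ has an even density,
\[
\PP(W\le-x)\le\tfrac12-p,\qquad \PP(W\le x)\ge\tfrac12+p,
\]
and this also holds for $x=0$.

Put $u=\sqrt{\ell/(2n)}$. We have $Q\le y$ exactly when a fraction at least $\frac12+u$ of the pair averages is at most $y$. Hoeffding's inequality bounds the two probabilities in the lemma by $e^{-2n(p+u)^2}$ and $e^{-2n(p-u)_+^2}$. The claims follow from $(p+u)^2\ge p^2+u^2$ and $2(p-u)_+^2\ge p^2-2u^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
(a) Condition on the distances $|X_l-\mu|$. The signs of $X_l-\mu$ are then independent and fair. A partition with $k$ cells splits the sorted distances into $k$ consecutive, possibly empty, groups. There are at most $(n+1)^{k-1}$ such splittings. For a group of size $g\ge1$,
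\[
\EE e^{\phi(n^+,n^-)}=\sum_{a=0}^g\binom ga\Big(\frac ag\Big)^a\Big(1-\frac ag\Big)^{g-a}\le n+1,
\]
since each term is a binomial probability. An empty group contributes the factor $1$. The groups are independent, so
\[
\EE e^{G(\mu)}\le\sum_{k\ge1}(n+1)^{k-1}(n+1)^k(n+1)^{-3k}\le1.
\]
If $V<\mu$ then $G(\mu)\ge\ell$, and Markov's inequality gives (a).

(b) The function $\phi$ is continuous, convex and homogeneous of degree one. It satisfies $0\le\phi(a,b)\le(a+b)\log2$ and vanishes only when $a=b$. Substituting $x=d\pm u$ gives
\[
\JS_\rho(d)=\int_0^\infty\phi\big(\rho(d+u),\rho(d-u)\big)\,du\le\log2.
\]
Translation is continuous in $L^1$, so generalized dominated convergence shows that $\JS_\rho$ is continuous. If $\JS_\rho(d)=0$ for some $d>0$, then $\rho$ is $2d$-periodic almost everywhere, which is impossible. For a partition $\Pi$ put
\[
\JS_\Pi(d)=\sum_{S\in\Pi}\phi\big(\PP(\xi-d\in S),\PP(d-\xi\in S)\big).
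\]
This is continuous in $d$, and it is at most $\JS_\rho(d)$ by Jensen's inequality. For the one-cell partition it tends to $\phi(0,1)=\log2$ as $d\to\infty$. So $\JS_\rho$ is continuous and positive on $[\Delta,\infty)$ with a positive limit, and $J(\rho,\Delta)>0$.

(c) Let $\Pi_k$ consist of the intervals of length $2^{-k}$ that tile $(0,k]$, together with $(k,\infty)$. By homogeneity, $\JS_{\Pi_k}(d)$ is at least the integral over $(0,k]$ of $\phi$ applied to the cell averages of $\rho(d\pm\cdot)$. Lebesgue differentiation and Fatou's lemma give $\liminf_k\JS_{\Pi_k}(d)\ge\JS_\rho(d)$.

Choose $J''$ with $J'<J''<J(\rho,\Delta)$. The open sets $\{d:\JS_\Pi(d)>J''\}$ cover $[\Delta,\infty)$, and the one for the one-cell partition contains all large $d$. By compactness, finitely many of them cover $[\Delta-\eta,\infty)$ for some $\eta>0$. Let $k$ bound the number of cells in these partitions.

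Suppose the empirical distribution function is uniformly within $\zeta$ of the true one. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, this fails with probability at most $2e^{-2n\zeta^2}$. Every interval then has empirical frequency within $2\zeta$ of its probability. Since $\phi$ is uniformly continuous on $[0,1]^2$, a small enough $\zeta$ ensures
\[
G(y)\ge n\,\frac{J'+J''}2-3k\log(n+1)\qquad\text{for all }y\ge\mu+\Delta-\eta.
\]
The right side is at least $nJ'$ for $n\ge n_0$. If also $nJ'\ge\ell$, then $V\le\mu+\Delta-\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ucb}}\label{app:ucb}

We prove \eqref{eq:gap}, \eqref{eq:free} and $\limsup R_T/\log T\le\cL$. By \eqref{eq:gap} the algorithm is consistent, so Theorem~\ref{thm:lower}(a) then gives \eqref{eq:loglimit}.

Assume that arm $1$ is optimal and that some arm is not. Let $x_0$ be half the smallest positive gap. Draw the first $2h$ rewards of every arm in advance. When a batch starts, the past determines its arm, its number $j$, its rank, and whether it will be completed. Its rewards are independent of the past, so Lemma~\ref{lem:Q} applies conditionally.

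\paragraph{Step 1: decomposition.}
Let $E_0$ be the event that all $h$ early indices of arm $1$ are at least $\mu^*$. By Lemmas~\ref{lem:Q} and~\ref{lem:V}(a), $\PP(E_0^c)\le2he^{-\ell_0}=2/T$.

Consider the first optimal arm to complete batch $j$. Let $c_j$ be its rank, and let $Z_j=(\mu^*-U)_+$, where $U$ is the index it receives. If there is no such arm, put $c_j=Z_j=0$. Let $Z=\max_jZ_j$. Counting rounds and applying Lemma~\ref{lem:Q} give
\begin{equation}\label{eq:Z}
\sum_jc_jm_j\le T,\qquad \PP(Z_j\ge x)\le\frac{m_j\EE[c_j]}{T}\,e^{-m_jq(x)}\quad(x>0).
\end{equation}

On $E_0$, every selected arm has index at least $\mu^*-Z$. Indeed, until some optimal arm completes a batch, arm $1$ has index at least $\mu^*$. Afterwards, let $j$ be the largest batch number completed by an optimal arm. The first optimal arm that completed it still has index at least $\mu^*-Z_j$.

So on $E_0$ a selected arm $i$ has either $\Delta_i\le2Z$ or $U_i>\mu_i+\Delta_i/2$. Let $\tau_i$ count the plays of arm $i$ in steps begun with $U_i>\mu_i+\Delta_i/2$. Then
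\begin{equation}\label{eq:dec}
R_T\le2\Dmax+\sum_{i:\Delta_i>0}\Delta_i\EE[\tau_i]+2H,\qquad H=T\,\EE\big[(Z\wedge\Dmax)\one_{\{Z\ge x_0\}}\big].
\end{equation}

\paragraph{Step 2: overestimated arms.}
Put $q_i=q(\Delta_i/2)$, so that $1/q_i\le C(1+s^2/\Delta_i^2)$. Write $\tau_i=\tau_i'+\tau_i''$, where $\tau_i''$ counts the steps begun with an index computed from a batch.

The early index after $n$ pairs exceeds $\mu_i+\Delta_i/2$ with probability at most $a_n=\min(1,e^{\ell_0-nq_i})$. It begins at most one step, of $2$ plays if $n<h$ and of $2h$ plays if $n=h$. Since $a_n$ is nonincreasing,
\begin{equation}\label{eq:early}
\EE[\tau_i']\le2+4\sum_{n=1}^ha_n\le2+4\min\Big(h,\frac{\ell_0+1}{q_i}\Big).
\end{equation}
The index from batch $j$ has $\ell\le\log T$ and begins at most one step, of $4m_j$ plays. Hence
\[
\EE[\tau_i'']\le\sum_j4m_j\min(1,Te^{-m_jq_i})\le8\int_0^\infty\min(1,Te^{-xq_i})\,dx=\frac{8(\log T+1)}{q_i}.
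\]
As $\ell_0\le C\log T$, we obtain
\begin{equation}\label{eq:tau1}
\Delta_i\EE[\tau_i]\le C(\Delta_i+s^2/\Delta_i)\log T.
\end{equation}

For $\Delta_i>2s$ this is at most $C\Delta_i\log T$. Now consider the arms with $\Delta_i\le2s$. By \eqref{eq:early}, their terms $\Delta_i\EE[\tau_i']$ sum to at most $C\sum_i\Delta_i\log T+8sK\log^2(T/K)$, and $K\log^2(T/K)\le C\sqrt{KT}$.

For these arms $\Delta_i=32s\sqrt{q_i}$. Take a completed batch $j$ of rank $c$, and let $\ell=\log(T/(cm_j))$. Its conditional contribution to $\Delta_i\EE[\tau_i'']$ is at most
\[
4m_j\Delta_i\min(1,e^{\ell-m_jq_i})\le128s\sqrt{m_j(1+\ell)},
\]
because $\sqrt y\min(1,e^{\ell-y})\le\sqrt{1+\ell}$ for $y\ge0$. Each pair $(j,c)$ occurs at most once, and only if $cm_j\le T$. Since $m_j$ doubles, these contributions sum to at most
\[
128s\sum_{c=1}^K\ \sum_{j:\,cm_j\le T}\sqrt{m_j\Big(1+\log\frac T{cm_j}\Big)}\le Cs\sum_{c=1}^K\sqrt{T/c}\le Cs\sqrt{KT}.
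\]
Therefore
\begin{equation}\label{eq:tau2}
\sum_{i:\Delta_i>0}\Delta_i\EE[\tau_i]\le Cs\sqrt{KT}+C\sum_i\Delta_i\log T.
\end{equation}

\paragraph{Step 3: underestimated optimal arms.}
Since $m_j\ge256\log T$,
\[
e^{-m_jq(x\vee x_0)}\le T^{-1}+e^{-m_j(x^2+x_0^2)/(512s^2)}.
\]
Together with \eqref{eq:Z}, this yields
\[
H\le T\sum_j\int_0^{\Dmax}\PP(Z_j\ge x\vee x_0)\,dx\le\Dmax+Cs\,\EE[\Sigma],\qquad
\Sigma=\sum_jc_j\sqrt{m_j}\,e^{-m_jx_0^2/(512s^2)}.
\]
First, $c_j\le\min(K,T/m_j)$ gives $\Sigma\le C\sqrt{KT}$. With \eqref{eq:dec} and \eqref{eq:tau2}, this proves \eqref{eq:free}.

Second, every arm that completed batch $j$ before the first optimal one is suboptimal. Thus $c_j\le1+\#\{i:\Delta_i>0,\ n_i(T)\ge m_j\}$, and
\[
\Sigma\le\frac{Cs}{x_0}+C\sum_{i:\Delta_i>0}\sqrt{n_i(T)}.
\]
Insert this and \eqref{eq:tau1} into \eqref{eq:dec}, and use $Cs\sqrt{n_i(T)}\le\frac12\Delta_in_i(T)+C^2s^2/(2\Delta_i)$. Moving the resulting term $R_T/2$ to the left proves \eqref{eq:gap}.

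\paragraph{Step 4: the exact constant.}
Fix the instance, a suboptimal arm $i$, and $0<J'<J(\rho_i,\Delta_i)$. Take $\eta,\zeta,n_0$ from Lemma~\ref{lem:V}(c). Let $\nu_i$ be the least even $n\in[2,2h-2]$ for which the first $n$ rewards of arm $i$ give $V(\bX,\ell_0)\le\mu^*-\eta$. Put $\nu_i=T$ if there is no such $n$.

For even $n$ with $\max(n_0,\ell_0/J')\le n\le2h-2$, we have $\PP(\nu_i>n)\le2e^{-2n\zeta^2}$. Since $h/\log T\to\infty$ and $\ell_0\sim\log T$, this range is eventually nonempty, and the bound at $n=2h-2$ is $o(1/T)$. Hence
\begin{equation}\label{eq:nu}
\EE[\nu_i]\le\ell_0/J'+O(1).
\end{equation}
On $E_0\cap\{Z<\eta\}$ every selected arm has index above $\mu^*-\eta$, so $n_i(T)\le\nu_i$. By \eqref{eq:Z}, $\PP(Z\ge\eta)\le e^{-hq(\eta)}=o(1/T)$. Thus $\EE[n_i(T)]\le\ell_0/J'+O(1)$. Divide by $\log T$, let $T\to\infty$, and then let $J'\uparrow J(\rho_i,\Delta_i)$. \qed

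\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Part (a).}
Fix a suboptimal arm $i$ and $d>\Delta_i$. Replace its reward law by the equal mixture of that law and its shift by $2d$. The new law has a density symmetric about $\mu_i+d$, so arm $i$ becomes the only optimal arm. The Kullback--Leibler divergence of the old law with respect to the new one is $\JS_\rho(d)$, where $\rho=\rho_i$. Write $\EE'$ for expectation in the new instance and $\mathrm{kl}$ for the Bernoulli divergence. The change-of-measure inequality \cite{GMS} gives
\[
\EE[n_i(T)]\,\JS_{\rho}(d)\ge\mathrm{kl}\Big(\frac{\EE n_i(T)}T,\frac{\EE'n_i(T)}T\Big)
\ge\Big(1-\frac{\EE n_i(T)}T\Big)\log\frac T{T-\EE'n_i(T)}-\log2.
\]
By consistency, the right side is at least $(1-o(1))\log T$. By continuity, $\inf_{d>\Delta_i}\JS_\rho(d)=J(\rho,\Delta_i)$. Multiplying by $\Delta_i$ and summing over arms proves (a).

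\paragraph{Part (b).}
Fix $N$ and $M$, and let $B=\lfloor T/N\rfloor$. For one arm with density $\rho$, information $I$ and $v=1/I$, let $P_\theta$ be the law of a block $\bX$ of $B$ rewards with center $\theta/\sqrt T$.

\emph{Claim.} There are Markov kernels, not depending on $\theta$, that map $\cN(\theta,Nv)$ to within $o(1)$ of $P_\theta$ in total variation, uniformly in $|\theta|\le M$.

If $v=0$, the observation is $\theta$ itself and we sample from $P_\theta$ exactly. Otherwise the location family is differentiable in quadratic mean \cite[Section 12.2]{TSH}, and hence locally asymptotically normal \cite[Theorem 7.2]{vdV}. In our scaling this says the following. There are statistics $Y_T(\bX)$, converging in law to $\cN(0,Nv)$ under $P_0$, such that for every bounded sequence $\theta_T$ the likelihood ratio $L_T$ of $P_{\theta_T}$ to $P_0$ satisfies
\[
\log L_T=\frac{\theta_TY_T-\theta_T^2/2}{Nv}+o_{P_0}(1).
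\]
Couple $\bX\sim P_0$ with $Y\sim\cN(0,Nv)$ so that $Y_T-Y\to0$ in probability, for example by the quantile coupling. Our kernel is the conditional law of $\bX$ given $Y$.

Put $\Lambda_T=\exp((\theta_TY-\theta_T^2/2)/(Nv))$. These variables are uniformly integrable, and $\Lambda_T-L_T\to0$ in probability. Hence $\EE(\Lambda_T-L_T)_+\to0$. On input $\cN(\theta_T,Nv)$, the kernel gives a measurable set $S$ the probability
\[
\EE[\Lambda_T\one_S(\bX)]\le\EE[L_T\one_S(\bX)]+o(1)\le P_{\theta_T}(S)+o(1),
\]
uniformly in $S$. Taking complements gives the reverse bound. The sequence $\theta_T$ was arbitrary, so the claim follows.

Given a bandit policy, play the Gaussian game by simulating it. Keep a buffer of rewards for each arm. When the policy needs a reward from an empty buffer, choose that arm in the game and use the kernel to refill the buffer with $B$ rewards. A full run requests at least $T/B\ge N$ blocks; stop after the $N$th request.

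If the blocks had exactly the laws $P_{\theta_i}$, the policy would face the instance $\mu=\theta/\sqrt T$. This instance has $\Dmax\le D$ for large $T$. The expected loss would be at most
\[
\frac1N\sum_i\sqrt T\Delta_i\Big(\frac{\EE n_i(T)}B+1\Big)\le\frac{\sqrt T}{NB}R_T+\frac{2KM}N.
\]
The loss lies in $[0,2M]$ and only $N$ blocks are used, so the kernels change it by $o(1)$, uniformly in $\theta$. As $NB\sim T$, we get
\[
\liminf_{T\to\infty}\ \sup_{\mu:\,\Dmax\le D}\frac{R_T}{\sqrt T}\ge\cV_{N,M}(v)-\frac{2KM}N.
\]
Take the supremum over $N$ and $M$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with two properties of the Gaussian game.

\begin{lemma}\label{lem:game}
\textup{(a)} The function $\kappa$ is finite and nondecreasing in each coordinate, and $\kappa(\lambda^2v)=\lambda\kappa(v)$ for $\lambda>0$.

\textup{(b)} $\limsup_{\eta\downarrow0}\cV_{N,M}(v_1+\eta,\dots,v_K+\eta)\le\cV_{N,M}(v)+2KM/N$.
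\end{lemma}

\begin{proof}
(a) A player can add noise to the observations, which gives monotonicity. Rescaling gives $\cV_{N,\lambda M}(\lambda^2v)=\lambda\cV_{N,M}(v)$. Finiteness follows from \eqref{eq:free} and Theorem~\ref{thm:lower}(b) for Gaussian noise, together with monotonicity.

(b) Let $\gamma$ be a strategy for $v$. In the noisier game, first choose once each arm with $v_i=0$, and let $\tilde\theta_i$ be the observation projected onto $[-M,M]$. This costs at most $2KM/N$. For the other arms put $\tilde\theta_i=\theta_i$. Then run $\gamma$, reporting $\tilde\theta_i$ when $v_i=0$ and the real observation otherwise.

Given $\tilde\theta$, the view of $\gamma$ is within $o(1)$ in total variation of the game with parameters $(v,\tilde\theta)$, uniformly in $\theta$, as $\eta\downarrow0$. The losses under $\theta$ and $\tilde\theta$ differ by at most $2\|\theta-\tilde\theta\|_\infty$, whose mean is at most $2K\sqrt{N\eta}$.
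\end{proof}

The next proposition is the main step. It shows that knowing the noise in the weak topology suffices, however slowly the error tends to zero.

\begin{proposition}\label{prop:local}
Let $P_1,\dots,P_K$ be probability laws symmetric about zero, let $v_i=1/I(P_i)$, and let $\delta_T\to0$. For a nonempty set of arms $\cA$, let $\cB_T(\cA)$ be the set of instances on $\cA$ with gaps at most $\log T$ and even noise densities $\rho_i'$ such that $d_L(\rho_i',P_i)\le\delta_T$. There is a policy on $\cA$ with
\[
\sup_{\cB_T(\cA)}R_T\le(\kappa(v)+o(1))\sqrt T.
\]
\end{proposition}

\begin{proof}
For large $T$, one fixed scale $s$ is valid for all these densities. In this proof $C$ may depend on $K$ and $s$ only, and $\mu^*$ is the best center in $\cA$. Fix $0<\eps<1/(4K)$.

\paragraph{Step 1: removing large gaps.}
Let $n$ run through the powers of two in $[T^{1/3},\eps T]$, and let $b>\eps T/2$ be the last one. Put $w_n=T^{1/4}n^{-3/4}\le1$. Initially all arms of $\cA$ are active. In phase $n$, play each active arm $2n$ times and compute $\hat\mu_{i,n}=Q(\bX,0)$ from these rewards. Discard the arms whose estimate is more than $2w_n$ below the largest estimate. All phases together use at most $4K\eps T<T$ rounds.

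Draw the rewards of all phases in advance for all arms, and put
\[
e_{i,n}=|\hat\mu_{i,n}-\mu_i|,\qquad Z=\max_{i,n}e_{i,n}\one_{\{e_{i,n}>w_n\}},\qquad \bar Z=Z\wedge\log T.
\]
Integrating the tails in Lemma~\ref{lem:Q} gives, for large $T$,
\[
\EE(e_{i,n}\wedge\log T)^4\le Cn^{-2}+2e^{-n/256}\log^4T\le Cn^{-2}.
\]
Since $w_n\le\log T$, it follows that
\begin{equation}\label{eq:Zbar}
\EE\bar Z\le\sum_{i,n}\frac{\EE(e_{i,n}\wedge\log T)^4}{w_n^3}\le C\sum_nn^{1/4}T^{-3/4}\le C\eps^{1/4}T^{-1/2}.
\end{equation}

Every error is at most $w_n+Z$. When an arm is discarded, the arm with the largest estimate stays active, and its center is less than $2Z$ below that of the discarded arm. Hence the best active center is always at least $\mu^*-2(K-1)Z$. An arm that survives phase $n$ is within $4w_n+2Z$ of the best center active in that phase. All gaps are at most $\log T$, so such an arm has
\begin{equation}\label{eq:surv}
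\Delta_i\le4w_n+2K\bar Z.
\end{equation}
The first phase costs at most $4KT^{1/3}\log T=o(\sqrt T)$. By \eqref{eq:Zbar} and \eqref{eq:surv}, the later phases cost at most
\[
C\sum_nnw_n+CT\,\EE\bar Z\le C\eps^{1/4}\sqrt T.
\]

From now on only survivors of the last phase are played. If $Z>0$, then $\bar Z\ge w_b$, so \eqref{eq:surv} bounds their gaps by $C\bar Z$. The event $\{Z>0\}$ therefore contributes at most $C\eps^{1/4}\sqrt T$ to the remaining regret.

Let $\hat m$ be the largest estimate in the last phase, and put $M=6\eps^{-3/4}$. If $Z=0$, an optimal arm survives, and every survivor has $|\mu_i-\hat m|\le3w_b\le M/\sqrt T$. We condition on the rewards of Step 1 and assume $Z=0$. Define $\theta_i=\sqrt T(\mu_i-\hat m)$ for survivors and $\theta_i=-M$ for all other $i\le K$. Then $\theta\in[-M,M]^K$.

\paragraph{Step 2: producing Gaussian observations.}
Choose $N\ge K$ with $2KM/N\le\eps$. By Lemma~\ref{lem:game}(b) and the definition of $\kappa$, there are variances $v_i'>v_i$ and a strategy $\gamma$ for the game $(N,M,v')$ with worst-case expected loss at most $\kappa(v)+3\eps$. By \eqref{eq:fisher}, there are $\psi_i\in C^1_c(\R)$ with
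\[
\int\psi_i'\,dP_i=1,\qquad u_i:=\int\psi_i^2\,dP_i<v_i'.
\]
We may take $\psi_i$ odd. Indeed, $P_i$ is symmetric, so passing to the odd part preserves the first integral and does not increase the second.

Let $B=\lceil T/N\rceil$. From $B$ fresh rewards of a survivor $i$, form
\[
Y=\frac{\sqrt T}B\sum_{l=1}^B\psi_i(X_l-\hat m)+\omega,\qquad \omega\sim\cN\big(0,N(v_i'-u_i)\big)\text{ independent}.
\]
We claim that the law of $Y$ is within $o(1)$ of $\cN(\theta_i,Nv_i')$ in total variation, uniformly over $|\theta_i|\le M$ and the allowed densities $\rho_i'$. By compactness, it suffices to check this along sequences on which $\theta_i$ tends to a limit $\vartheta$. Along any such sequence $\rho_i'\to P_i$ weakly.

Let $\xi\sim\rho_i'$. Because $\rho_i'$ is even and $\psi_i$ is odd, $\EE\psi_i(\xi)$ is exactly zero. This is why $\delta_T$ needs no rate. As $\psi_i'$ is bounded and uniformly continuous,
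\[
\EE[Y-\omega]=\sqrt T\,\EE\psi_i\Big(\xi+\frac{\theta_i}{\sqrt T}\Big)
=\theta_i\int_0^1\EE\psi_i'\Big(\xi+\frac{t\theta_i}{\sqrt T}\Big)dt\longrightarrow\vartheta.
\]
Similarly, the variance of $Y-\omega$ tends to $Nu_i$. Its summands are independent and $O(T^{-1/2})$, so Lindeberg's theorem shows that $Y-\omega$ converges in law to $\cN(\vartheta,Nu_i)$. After convolution with the Gaussian density of $\omega$, the densities converge pointwise. Scheff\'e's lemma proves the claim.

\paragraph{Step 3: playing the game.}
Run $\gamma$. When it chooses a survivor, play that arm $B$ times and report $Y$. When it chooses any other arm $i$, play some survivor $B$ times and report a simulated draw from $\cN(-M,Nv_i')$. In both cases the arm actually played has gap at most $(\max_k\theta_k-\theta_i)/\sqrt T$, where $i$ is the choice of $\gamma$.

The $N$ blocks cover all remaining rounds, and stopping early only lowers the regret. So the regret of this step is at most $NB/\sqrt T$ times the loss of $\gamma$. By Step 2 and coupling over the $N$ observations, the expected loss is at most $\kappa(v)+3\eps+o(1)$. Altogether,
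\[
\sup_{\cB_T(\cA)}R_T\le\big(\kappa(v)+3\eps+C\eps^{1/4}+o(1)\big)\sqrt T.
\]
This holds for every small $\eps$. Letting $\eps$ tend to zero slowly enough with $T$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let arm $1$ be optimal, and draw the first $2h$ rewards of every arm in advance. Let $E$ be the event that $E_0$ from Appendix~\ref{app:ucb} holds and that, for every arm $i$:
\begin{itemize}
\item $|\hat\mu_i-\mu_i|<r$;
\item the empirical distribution function of these $2h$ rewards is uniformly within $r$ of the true one.
\end{itemize}
Lemma~\ref{lem:Q} and the DKW inequality give
\[
\PP(E^c)\le\frac2T+2Ke^{-hq(r/2)}+2Ke^{-4hr^2}=O(1/T),
\]
because $hr^2/\log T\to\infty$. This bound is uniform over instances with bounded $s$.

Three facts hold on $E$.
\begin{enumerate}
\item[(i)] The index of arm $1$ always exceeds $\mu^*-2r$.
\item[(ii)] Arm $1$ belongs to $\cA$. Indeed, every finalist has index below $\mu^*$, while arm $1$ has index at least $\mu^*$ until it becomes a finalist.
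\item[(iii)] $d_L(\hat\rho_i,\rho_i)\le2r$ for $i\in\cA$, since each rounded residual is within $2r$ of the corresponding noise value.
\end{enumerate}

\emph{Part (a).} For a suboptimal arm $i$, take $J'$, $\eta$ and $\nu_i$ as in Step 4 of Appendix~\ref{app:ucb}. Let $T$ be so large that $2r\le\eta$. Suppose that $E$ holds and $\nu_i\le2h-2$. By (i), arm $i$ is not selected after $\nu_i$ plays. It is then not a finalist, so it is not played in the second stage. Hence $n_i(T)\le\nu_i$ on $E$, and \eqref{eq:nu} gives $\limsup R_T/\log T\le\cL$. In particular the policy is consistent, and Theorem~\ref{thm:lower}(a) gives the limit.

\emph{A common upper bound.} Consider any sequence of instances with $\Dmax\le D$ whose noise densities $\rho_i^T$ converge weakly to laws $P_i$. Their scales $s$ can be taken bounded. Put $\delta_T=4r+\max_id_L(\rho_i^T,P_i)$, and let $\log T\ge D$.

On $E$, fact (iii) shows that $\cC$ contains the true instance restricted to $\cA$, and that $\cC\subset\cB_T(\cA)$. By (ii), regret against the best arm of $\cA$ is the true regret. The second stage uses fresh rewards, and its policy is within $1$ of minimax on $\cC$. So its conditional regret is at most $1+\inf_\pi\sup_{\cB_T(\cA)}R_T(\pi)$.

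The first stage costs at most $2KhD$, and $E^c$ costs $O(1)$. There are finitely many sets $\cA$, so Proposition~\ref{prop:local} yields
\begin{equation}\label{eq:seq}
\limsup\frac{R_T}{\sqrt T}\le\kappa\Big(\frac1{I(P_1)},\dots,\frac1{I(P_K)}\Big).
\end{equation}
The same argument applies along any subsequence of horizons.

\emph{Part (b).} Apply \eqref{eq:seq} with $\rho_i^T=\rho_i$ and centers whose regret is within $1$ of the supremum. Theorem~\ref{thm:lower}(b) gives the matching lower bound. The formula for a common density follows from Lemma~\ref{lem:game}(a).

\emph{Part (c).} By scaling, the supremum of $1/I(\rho)$ over even densities with $\int|x|^\alpha\rho\le\sigma^\alpha$ is $\sigma^2/I_\alpha$. Apply Theorem~\ref{thm:lower}(b) with a common density from this class and take the supremum. This shows that the minimax regret, divided by $\sqrt T$, has lower limit at least $\kappa_K\sigma/\sqrt{I_\alpha}$. Comparison with \eqref{eq:free} shows that $I_\alpha>0$.

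For the upper bound, choose for each $T$ an instance on which the regret of \AlgP{} is within $1$ of its worst case. The moment bound makes the noise laws tight. So every subsequence has a further subsequence on which $\rho_i^T\to P_i$ weakly for all $i$. Each $P_i$ is symmetric and has $\int|x|^\alpha dP_i\le\sigma^\alpha$. Either $I(P_i)=\infty$, or $P_i$ has an even density by Huber's theorem. In both cases $1/I(P_i)\le\sigma^2/I_\alpha$. Now \eqref{eq:seq} and Lemma~\ref{lem:game}(a) give $\limsup R_T/\sqrt T\le\kappa_K\sigma/\sqrt{I_\alpha}$.
\end{proof}

\end{document}
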